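# The Value of Eigenvalue Information in Sparse Covariance and Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint penalty (JPEN) method of Maurya combines sparsity with a penalty on the variance of the eigenvalues. We ask how much any method can gain from this combination. We observe $n$ Gaussian vectors in dimension $p$. Their covariance matrix, or its inverse, is well-conditioned and has at most $k$ nonzero entries per row, where $k\log p\lesssim n\le p^\alpha$ and $\alpha<1$. Write $\sigma_i$ for its eigenvalues, $\delta^2=k\log p/n$, and $\rho=\min_\nu\sum_i\min\{(\sigma_i-\nu)^2/\delta^2,1\}$.

We construct one estimator, based on exhaustive search, with Frobenius error $O((1+\rho)^{1/2}\delta)$ and operator norm error $O((1+\rho)^{1/4}\delta)$. It does not know the eigenvalues. Our lower bounds hold even for estimators that know all of them exactly. The Frobenius rate is optimal for every spectrum with $1\le\rho\le p^\alpha/(k\log p)$. For $1\le r\le(k/\log p)^2$, the minimax operator norm error at the worst spectrum with $\rho\le r$ is of order $\min\{1,r^{1/4}\delta\}$. The same holds, up to a factor $(\log p)^{1/4}$, for matrices with $r$ spikes of arbitrary sign. In contrast, when $k\le\sqrt n$, the unweighted JPEN covariance estimators have error of order at least $k/\sqrt n$ on a matrix with one spike, under every tuning.

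## 1. Introduction

Two kinds of structure are commonly used to estimate a large covariance matrix from a small sample. The first is that most entries are zero, which leads to thresholding [Bickel and Levina (2008)]. The second is that the eigenvalues are not widely dispersed, which leads to shrinkage [Ledoit and Wolf (2004)]. Maurya (2016) used both, by adding an $\ell_1$ penalty to a penalty on the variance of the eigenvalues. That paper also suggested that prior knowledge of the eigenvalues could improve estimation. Its convergence rates, however, do not improve when the eigenvalues are more concentrated. This leaves open what the second kind of structure is worth once the first is assumed.

Two extreme cases are understood. With $k$ nonzero entries per row, the minimax operator norm error is of order $k\sqrt{\log p/n}$ under growth conditions on $k$. This is due to Cai and Zhou (2012); see Cai, Liu and Zhou (2016) for the inverse. At the other extreme, Cai, Ma and Wu (2015) studied the identity plus positive spikes whose eigenvectors all lie on one set of $k$ coordinates. For bounded spikes their rate is $\sqrt{k\log(ep/k)/n}$, whatever the number of spikes. They point out the gap of about $\sqrt k$ between the two rates.

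Other work on combined structure is also related. Vu and Lei (2013) obtained Frobenius rates for principal subspaces that have a sparse orthonormal basis. Richard, Savalle and Vayatis (2012) added the $\ell_1$ and trace norms to estimate sparse matrices of low rank. Oymak et al. (2015) showed that, in recovery from linear measurements, such sums of norms do no better in order than the best single norm.

In this paper we assume sparsity of the matrix only, and make no assumption on its eigenvectors. We show that the gain from the eigenvalues is governed by a truncated version of their variance. The Frobenius error grows as its square root. The worst-case operator norm error grows as its fourth root, which bridges the two rates above.

Section 2 sets up the problem and defines the estimator. Section 3 states the upper and lower bounds, with the ranges in which they match. Section 4 concerns JPEN and computation, and Section 5 is a summary. All proofs are in Appendix A.

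**Notation:** We write $\|B\|$, $\|B\|_F$ and $|B|_\infty$ for the operator norm, the Frobenius norm and the largest absolute entry of a matrix $B$. Its Frobenius distance to the matrices of rank at most $r$ is $\tau_r(B)$. A vector is $m$-sparse if it has at most $m$ nonzero entries. Throughout,
$$L=\log p,\qquad \varepsilon_m=\sqrt{mL/n},\qquad \delta=\varepsilon_k .$$
Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the numbers $\kappa$ and $\alpha$ fixed below. The symbol $o(1)$ refers to $p\to\infty$ and is uniform in the other parameters.

## 2. Background and Problem Set-up

Let $X_1,\dots,X_n$ have mean zero and covariance $\Sigma$. Put $\Omega=\Sigma^{-1}$ and $S=n^{-1}\sum_iX_iX_i^T$. We denote the target by $\Theta$, so that $\Theta=\Sigma$ in the *covariance problem* and $\Theta=\Omega$ in the *inverse problem*.

Fix $\kappa>1$. Let $\mathcal U$ be the set of symmetric $p\times p$ matrices that have eigenvalues in $[1/\kappa,\kappa]$ and at most $k$ nonzero entries per row, counting the diagonal. For a spectrum $\sigma\in[1/\kappa,\kappa]^p$, let $\mathcal U(\sigma)$ consist of the members of $\mathcal U$ with eigenvalues $\sigma$. The minimax risks *when the spectrum is known* are
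$$R_F(\sigma)=\inf_{\hat\Theta}\sup_{\Theta\in\mathcal U(\sigma)}\mathbb E\|\hat\Theta-\Theta\|_F^2,\qquad R_{op}(\sigma)=\inf_{\hat\Theta}\sup_{\Theta\in\mathcal U(\sigma)}\mathbb E\|\hat\Theta-\Theta\|^2 .$$

Define the truncated eigenvalue variance
$$\rho(\sigma)=\min_{\nu\in\mathbb R}\sum_{i=1}^p\min\Big\{\frac{(\sigma_i-\nu)^2}{\delta^2},\,1\Big\}.\tag{2.1}$$
The JPEN penalty is $\sum_i(\sigma_i-\bar\sigma)^2$, where $\bar\sigma$ is the mean eigenvalue. If it is at most $r\delta^2$, then $\rho\le r$. We also have $\rho\le r$ if the spectrum has *$r$ spikes*, meaning that all but at most $r$ eigenvalues coincide.

### 2.1 Proposed Estimator

The estimator uses $k$, $\kappa$ and two sufficiently large constants $C_1,C_2$. For a candidate $\Theta'$, let $\Omega'$ be the corresponding inverse covariance matrix. Thus $\Omega'=\Theta'^{-1}$ in the covariance problem and $\Omega'=\Theta'$ in the inverse problem.

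**Step 1.** Lemma 3.1 below provides finite sets $\mathcal N_0,\dots,\mathcal N_p\subset\mathcal U$. Let $\tilde\Theta$ minimize
$$\operatorname{tr}(S\Omega')-\log\det\Omega'+C_1(rk+1)L/n\tag{2.2}$$
over $0\le r\le p$ and $\Theta'\in\mathcal N_r$.

**Step 2.** In the covariance problem put $Y(\Theta')=Z(\Theta')=S-\Theta'$. In the inverse problem put $Y(\Theta')=\Theta'S\Theta'-\Theta'$ and $Z(\Theta')=S\Theta'-I$. Let $\mathcal H$ be the set of $\Theta'\in\mathcal U$ such that
$$|Z(\Theta')|_\infty\le C_2\varepsilon_1\quad\text{and}\quad |x^TY(\Theta')x|\le C_2\varepsilon_m\tag{2.3}$$
for all $1\le m\le n/L$ and all $m$-sparse unit vectors $x$. The estimator $\hat\Theta$ is a point of $\mathcal H$ nearest to $\tilde\Theta$ in Frobenius norm. If $\mathcal H$ is empty, set $\hat\Theta=I$.

The estimate belongs to $\mathcal U$, so it is sparse and well-conditioned for every sample.

### 2.2 Our Contribution

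Under the assumptions of Section 3 we prove the following.

**i)** For both problems, we determine $R_F(\sigma)$ up to constants for every spectrum with $\rho(\sigma)\le p^\alpha/(kL)$. Not knowing the spectrum costs only a constant factor and an additive term of order $L/n$.

**ii)** For both problems, we determine the largest value of $R_{op}(\sigma)$ subject to $\rho(\sigma)\le r$, up to constants, for $1\le r\le k^2/L^2$. The same estimator attains it.

**iii)** We show that the unweighted JPEN covariance estimators can miss these rates by a factor of order $\sqrt{k/L}$ when $k\le\sqrt n$.

## 3. Analysis of the Minimax Risk

Fix $\alpha\in(0,1)$. We make the following assumptions throughout.

**A0.** The observations are independent $N(0,\Sigma)$ vectors.

**A1.** The target $\Theta$ belongs to $\mathcal U$.

**A2.** We have $k\ge2$, $p\ge C_0$ and $C_0kL\le n\le p^\alpha$, for a sufficiently large $C_0=C_0(\kappa,\alpha)$.

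Two deterministic lemmas connect sparsity with the spectrum. The first says that each outlying eigenvalue of a sparse matrix costs only $O(kL)$ in metric entropy, even if the eigenvectors are not sparse.

**Lemma 3.1.** *For each integer $0\le r\le p$ there is a set $\mathcal N_r\subset\mathcal U$ with $\log|\mathcal N_r|\le C(rk+1)L$ such that, for all $\Theta\in\mathcal U$ and $\nu\in[1/\kappa,\kappa]$,*
$$\min_{\Theta'\in\mathcal N_r}\|\Theta'-\Theta\|_F\le C\{\tau_r(\Theta-\nu I)+1/p\}.$$

The second says that a small sparse perturbation can move all singular values exactly onto a fixed grid. It allows us to prove lower bounds when the spectrum is known.

**Lemma 3.2.** *Let $1\le m\le p/2$. There is a set $\Gamma\subset\mathbb R^m$ with $|\Gamma|\le p^{21m}$ and the following property. Let $A$ be a $(p-m)\times m$ matrix with $\|A\|\le1$ whose first $m$ rows vanish. Then there is a matrix $E$, with $\|E\|_F\le1/p$ and at most $100L$ nonzero entries in each row and column, such that the vector of singular values of $A+E$ belongs to $\Gamma$.*

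### 3.1 Covariance Matrix Estimation

In this subsection $\Theta=\Sigma$.

**Theorem 3.1.** *Under A0–A2, for every spectrum $\sigma$ and every $\Theta\in\mathcal U(\sigma)$, the estimator of Section 2.1 satisfies*
$$\|\hat\Theta-\Theta\|_F^2\le C\Big\{\rho(\sigma)\delta^2+\frac Ln\Big\},\qquad \|\hat\Theta-\Theta\|^2\le C\delta^2\min\big\{1+\sqrt{\rho(\sigma)},\,k\big\}.$$
*Both bounds hold with probability at least $1-Cp^{-3}$, and in expectation.*

**Theorem 3.2.** *Under A0–A2, for every spectrum $\sigma$,*
$$c\min\{\rho(\sigma)\delta^2,\ p^\alpha/n\}\le R_F(\sigma)\le C\rho(\sigma)\delta^2 .$$

**Theorem 3.3.** *Assume A0–A2.*

*(a) If $1\le r\le k^2/L^2$, there is a spectrum with $\sum_i(\sigma_i-\bar\sigma)^2\le r\delta^2$ and*
$$R_{op}(\sigma)\ge c\min\{1,\sqrt r\,\delta^2\}.$$
*Consequently, in this range,*
$$\sup_{\sigma:\ \rho(\sigma)\le r}R_{op}(\sigma)\asymp\min\{1,\sqrt r\,\delta^2\}.$$

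*(b) If $1\le r\le k^2/L$, there is a spectrum with at most $r$ eigenvalues different from $1$ and*
$$R_{op}(\sigma)\ge c\min\big\{1,\ (1+\sqrt{r/L})\,\delta^2\big\}.$$

**Remark: 1.** Suppose that the JPEN penalty of the true matrix is at most $V$, where $\delta^2\le V\le k^3/(nL)$. By Theorems 3.1 and 3.3(a), the minimax operator norm error is of order
$$\min\Big\{1,\Big(\frac{kV\log p}{n}\Big)^{1/4}\Big\}.$$
For any bounded $V$, Theorem 3.1 gives consistency as soon as $k\log p=o(n)$. The rate under sparsity alone tends to zero only when $k^2\log p=o(n)$.

**2.** For $r\le k^2/L$ spikes, operator norm consistency is possible when $n\gg k\sqrt r\log p$. It is impossible when $n\lesssim k\sqrt{r\log p}$. Thus the rank-free rate of Cai, Ma and Wu (2015) does not extend to row-sparse matrices with spikes of both signs. The bound $r^{1/4}\delta$ agrees with their rate at $r=1$ and with that of Cai and Zhou (2012) at $r=k^2$.

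**3.** Since $n\le p^\alpha$, the two bounds of Theorem 3.2 match whenever $\rho(\sigma)\delta^2\le1$. Hence Frobenius consistency over $\mathcal U(\sigma)$ is possible if and only if $\rho(\sigma)\delta^2\to0$.

### 3.2 Estimation of the Inverse Covariance Matrix

**Theorem 3.4.** *Under A0–A2 with $\Theta=\Omega$, Theorems 3.1, 3.2 and 3.3 hold as stated.*

**Remark.** No sparsity of $\Sigma$ is assumed here. We also need no irrepresentability condition and no bound on the absolute row sums of $\Omega$.

## 4. JPEN and Computational Complexity

Write $\operatorname{soft}(x;\tau)=\operatorname{sign}(x)(|x|-\tau)_+$. The estimators $\hat\Sigma_S$ and $\hat\Sigma_K$ of Maurya (2016) have off-diagonal entries
$$\hat\Sigma_{ij}=\frac{\operatorname{soft}(S_{ij};\tau_{ij})}{1+\gamma},\qquad \tau_{ij}=\frac\lambda2\quad\text{or}\quad\tau_{ij}=\frac\lambda2\sqrt{S_{ii}S_{jj}},\tag{4.1}$$
respectively.

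**Theorem 4.1.** *Assume A0, A2 and $k\le\sqrt n$. There is a matrix $\Sigma\in\mathcal U$ with one spike such that, for any data-dependent $\lambda,\gamma\ge0$, each estimator in (4.1) satisfies*
$$\mathbb P\big(\|\hat\Sigma-\Sigma\|\ge ck/\sqrt n\big)\ge1/2 .$$

This matrix has $s=k(k-1)$ nonzero off-diagonal entries. The JPEN error is therefore at least of order $\sqrt{s/n}$, so no tuning improves the rate $\sqrt{s\log p/n}$ of Maurya (2016) by more than a logarithmic factor. On the same matrix, Theorem 3.1 gives error $O(s^{1/4}\sqrt{\log p/n})$ in both norms.

JPEN takes $O(p^2)$ operations once $S$ is available, whereas our estimator uses exhaustive search. There is evidence that such a cost cannot be avoided. Under the planted clique conjecture, Brennan and Bresler (2019) show that detecting a $k$-sparse spike of size below $k/\sqrt n$, up to logarithmic factors, is hard for $k=o(\sqrt{\min\{n,p\}})$. We do not use this in any proof.

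## 5. Summary

For row-sparse, well-conditioned Gaussian models satisfying A2, concentration of the eigenvalues can reduce the operator norm error by a factor as large as $\sqrt k$. Knowing the eigenvalues in advance gives no further gain in order in two settings. The first is the Frobenius norm, at each spectrum with $1\le\rho\le p^\alpha/(kL)$. The second is the operator norm, at the worst spectrum with $\rho\le r$, for $1\le r\le k^2/L^2$.

We have not determined $R_{op}(\sigma)$ for each individual spectrum. In particular, our fourth-root construction has eigenvalues on both sides of $1$, and the rate for positive spikes alone may be smaller. For $r$ spikes of arbitrary sign, a factor of at most $(\log p)^{1/4}$ separates our bounds on the error when $r\le k^2/L$.

## Appendix A.

The proofs of Theorems 3.1–3.3 treat both problems, and so also prove Theorem 3.4.

We use two standard facts. First, for $\Theta,\Theta'$ with eigenvalues in $[1/\kappa,\kappa]$,
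$$D(\Theta'):=\operatorname{tr}(\Sigma\Omega')-\log\det(\Sigma\Omega')-p\ \asymp\ \|\Omega'-\Omega\|_F^2\ \asymp\ \|\Theta'-\Theta\|_F^2.\tag{A.1}$$
This holds because $x-1-\log x\asymp(x-1)^2$ on $[\kappa^{-2},\kappa^2]$. The Kullback–Leibler divergence between the two sample laws is $nD(\Theta')/2$. Second, Bernstein's inequality gives, for a fixed symmetric $B$ and with probability at least $1-2e^{-t}$,
$$|\operatorname{tr}\{(S-\Sigma)B\}|\le C\big(\|B\|_F\sqrt{t/n}+\|B\|\,t/n\big).\tag{A.2}$$

### Proof of Lemma 3.1

We describe a matrix by a few of its own rows and columns, which are sparse. The reconstruction is a CUR approximation in the sense of Drineas, Mahoney and Muthukrishnan (2008). We use two results of Boutsidis, Drineas and Magdon-Ismail (2014, Theorem 1.2 and Lemma 3.6), with oversampling factor four.

**(B1)** Every matrix $A$ has a set of at most $4r$ columns such that the orthogonal projection $P$ on their span satisfies $\|A-PA\|_F^2\le5\tau_r(A)^2$.

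**(B2)** Let $\sum_{i=1}^pu_iu_i^T=I_j$ and $b_i\ge0$. There are weights $s_i\ge0$, at most $4j$ of them nonzero, with $\sum_is_iu_iu_i^T\succeq I_j/4$ and $\sum_is_ib_i\le\sum_ib_i$.

Round $\nu$ and the entries of $\Theta-\nu I$ to the grid $p^{-2}\mathbb Z$, obtaining $\nu'$ and $A$. Then
$$\|\Theta-\nu'I-A\|_F\le1/p,\qquad\tau_r(A)\le\tau_r(\Theta-\nu I)+1/p .$$
Every row and column of $A$ is $k$-sparse, so it takes one of at most $(Cp^3)^k$ values.

Choose columns by (B1), and let the columns of $U$ be an orthonormal basis of their span. If the span is $\{0\}$, put $\hat A=0$. Otherwise let $E=A-UU^TA$, with rows $E_i$. Apply (B2) to the rows of $U$ with
$$b_i=\|E_i\|^2/\|E\|_F^2+1/p,$$
omitting the first term if $E=0$. Since $\sum_ib_i\le2$, we get $s_i\le2p$ and $\sum_is_i\|E_i\|^2\le2\|E\|_F^2$. Thus $W=\operatorname{diag}(\lceil s_i\rceil)$ satisfies
$$U^TWU\succeq I/4,\qquad\|W^{1/2}E\|_F^2\le3\|E\|_F^2 .$$
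With $^+$ denoting the pseudoinverse, define
$$\hat A=U(W^{1/2}U)^+W^{1/2}A=UU^TA+U(W^{1/2}U)^+W^{1/2}E .$$
Since $U^TE=0$ and $\|(W^{1/2}U)^+\|\le2$, we have $\|A-\hat A\|_F^2\le13\|E\|_F^2\le65\,\tau_r(A)^2$.

The matrix $\nu'I+\hat A$ is determined by $\nu'$, by at most $4r$ columns of $A$, and by at most $16r$ rows of $A$ with their indices and integer weights. It therefore takes at most $\exp\{C(rk+1)L\}$ values. Replace each value by a nearest point of $\mathcal U$, which at most doubles its distance to $\Theta$. These points form $\mathcal N_r$. ∎

### Proof of Theorem 3.1

*Frobenius norm.* Step 1 is analyzed by the usual model selection argument [Barron, Birgé and Massart (1999)]. Apply (A.2) with $B=\Omega'-\Omega$ and $t=\log|\mathcal N_r|+4L$. By (A.1) and a union bound, with probability at least $1-Cp^{-3}$,
$$|\operatorname{tr}\{(S-\Sigma)(\Omega'-\Omega)\}|\le\tfrac12D(\Theta')+C(rk+1)L/n$$
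for all $r$ and all $\Theta'\in\mathcal N_r$. The unpenalized part of (2.2), minus its value at $\Theta$, equals $D(\Theta')+\operatorname{tr}\{(S-\Sigma)(\Omega'-\Omega)\}$. Hence, for large $C_1$,
$$\|\tilde\Theta-\Theta\|_F^2\lesssim\min_{r}\min_{\Theta'\in\mathcal N_r}\big\{\|\Theta'-\Theta\|_F^2+(rk+1)L/n\big\}.$$
Let $\nu\in[1/\kappa,\kappa]$ attain (2.1), and let $r$ count the indices with $|\sigma_i-\nu|>\delta$. Then $\tau_r(\Theta-\nu I)^2+r\delta^2=\rho\delta^2$. Lemma 3.1 gives $\|\tilde\Theta-\Theta\|_F^2\lesssim\rho\delta^2+L/n$.

Next apply (A.2) on $1/4$-nets of the unit spheres of the $m$-dimensional coordinate subspaces. These nets have at most $(9p)^m$ points in total. For large $C_2$, with probability at least $1-p^{-3}$,
$$|x^TG(S-\Sigma)G'y|\le C_2\varepsilon_m\|x\|\|y\|\tag{A.3}$$
for all $m\le n/L$, all $m$-sparse $x,y$, and all $G,G'\in\{I,\Omega\}$.

We work on both events. In the inverse problem, $Y(\Theta)=\Omega(S-\Sigma)\Omega$ and $Z(\Theta)=(S-\Sigma)\Omega$. So (A.3) gives $\Theta\in\mathcal H$ in both problems. Put $\Delta=\hat\Theta-\Theta$ and $f=\|\Delta\|_F$. Then $f\le2\|\tilde\Theta-\Theta\|_F$, which proves the Frobenius bound.

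*The fourth-root bound.* It suffices to show that $\|\Delta\|\lesssim\beta$, where $\beta^2=\delta^2+\delta f$. Let $m=\lceil k(1+f/\delta)\rceil$, so that $\beta^2\le\varepsilon_m^2\le2\beta^2$. If $m>n/L$, the claim follows from $\|\Delta\|\le\kappa$. Assume then that $m\le n/L$, so that $\beta\le1$.

Put $Q=\Delta$ in the covariance problem. In the inverse problem put
$$Q=\hat\Theta\Sigma\hat\Theta-\hat\Theta=\hat\Theta\Sigma\Delta .$$
In both cases $Q$ is symmetric, $\|\Delta\|\le\kappa^2\|Q\|$, and $\|Qz\|\le\kappa^2\|\Delta z\|$ for all $z$.

Let $x$ be a unit vector with $|x^TQx|=\|Q\|$. Write $x=y+z$, where $y$ retains the $m$ coordinates of largest magnitude. Then $\|z\|_\infty\le m^{-1/2}$. The rows and columns of $\Delta$ are $2k$-sparse, so Cauchy–Schwarz gives
$$\|\Delta z\|^2\le\frac{2k}{m}f^2\le2\beta^2,\qquad\|\Delta y\|_1\le\sqrt{2k}\,f\le\sqrt{2m}\,\beta .\tag{A.4}$$
Since $x^TQx=y^TQy+(x+y)^TQz$, it remains to show that $|y^TQy|\lesssim\varepsilon_m$.

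In the covariance problem $Q=Y(\Theta)-Y(\hat\Theta)$, so this follows from (2.3). In the inverse problem,
$$y^TQy=y^TY(\hat\Theta)y-(\hat\Theta y)^T(S-\Sigma)(\hat\Theta y),\qquad\hat\Theta y=\Omega y+\Delta y .$$
The first term is bounded by (2.3). For the second, split $\Delta y$ into $m$-sparse blocks $w_1,w_2,\dots$ in decreasing order of the magnitudes of its coordinates. By (A.4),
$$\sum_j\|w_j\|\le\|\Delta y\|+\|\Delta y\|_1/\sqrt m\le\kappa+\sqrt2 .$$
Expand the quadratic form and apply (A.3) to each pair of pieces. This bounds the second term by $C_2(1+\kappa+\sqrt2)^2\varepsilon_m$.

*The bound $\|\Delta\|^2\lesssim k\delta^2$.* It suffices to show that every column $v$ of $\Delta$ has $\|v\|_1\lesssim k\varepsilon_1$. In the covariance problem this follows from $|\Delta|_\infty\le2C_2\varepsilon_1$. In the inverse problem $\|Sv\|_\infty\le2C_2\varepsilon_1$, and (A.3) with A2 gives $v^TSv\ge\|v\|^2/(2\kappa)$. Therefore
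$$\|v\|_1^2\le2k\|v\|^2\le4\kappa k\,v^TSv\le8\kappa C_2k\varepsilon_1\|v\|_1 .$$

Finally, both squared losses are always at most $\kappa^2p$. The exceptional event thus contributes $O(p^{-2})$ to the expectations. ∎

### Proof of Theorem 3.2

If $\rho\ge1$, the upper bound follows from Theorem 3.1. If $\rho<1$, no term of (2.1) is truncated at the optimal $\nu$. The estimator $\nu I$ then has squared error exactly $\rho\delta^2$.

For the lower bound, sort $\sigma$ and let $\nu$ now be its median. Put
$$t_i=n(\sigma_i-\nu)^2,\qquad G=\min\Big\{\sum_i\min(t_i,kL),\ p^\alpha\Big\}.$$
It suffices to prove $R_F(\sigma)\gtrsim G/n$. We use priors on block diagonal matrices, with a fixed partition and independent blocks. The Bayes risks of the blocks then add. Below, $\eta>0$ is a small constant.

*Case 1: $\sum_i\min(t_i,1)\ge G/2$.* Pair $\sigma_i$ with $\sigma_{p+1-i}$. Their gap $b$ is at least the distance of either one to $\nu$. Take the corresponding $2\times2$ block to be diagonal, or rotated through an angle $\varphi$, with equal probability. Choose $\sin\varphi=\eta\min\{1,1/(b\sqrt n)\}$.

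The two blocks are at Frobenius distance $\sqrt2\,b\sin\varphi$, and their divergence is $O(\eta^2)$ by (A.1). Le Cam's two-point bound gives Bayes risk $\gtrsim\min(b^2,1/n)$. Summing over the pairs proves the claim.

*Case 2: $\sum_i\min(t_i,1)<G/2$.* At least $p/2$ indices then have $t_i\le p^{\alpha-1}$. Call them bulk indices. Also $\sum_{t_i>1}\min(t_i,kL)\ge G/2$. Since $kL\le p^\alpha$, there is a set $T\subset\{i:t_i>1\}$ with
$$G/2\le\sum_{i\in T}\min(t_i,kL)\le2p^\alpha .$$
For $i\in T$ put $m_i=\lceil\min(t_i/L,k-1)\rceil$, so that $\sum_Tm_i\le4p^\alpha$. Give $i$ its own $m_i$ groups of bulk indices, each of size $h=\lfloor p^{1-\alpha}/8\rfloor$. The index $i$ and its groups form one block. Coordinates in no block stay diagonal.

Fix one block, and write $e=e_i$ and $b=\sigma_i-\nu$. The diagonal matrix of its eigenvalues is
$$\Lambda=\nu I+b\,ee^T+\Lambda',\qquad\|\Lambda'\|\le\sqrt{p^{\alpha-1}/n}=o(|b|).$$
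Consider the unit vectors with one entry $m_i^{-1/2}$ in each group. A greedy packing gives a set $\mathcal W$ of them with pairwise inner products at most $1/2$ and $|\mathcal W|\ge(h/4)^{m_i/2}$. Thus $\log|\mathcal W|\gtrsim m_iL$.

For $w\in\mathcal W$, let $O_w$ be the plane rotation taking $e$ to $v_w=e\cos\varphi+w\sin\varphi$, where $\varphi^2=\eta^2\min(1,m_iL/t_i)$. It acts on $m_i+1\le k$ coordinates. So $O_w\Lambda O_w^T$ has $k$-sparse rows and the required eigenvalues. Moreover,
$$O_w\Lambda O_w^T=\nu I+b\,v_wv_w^T+\Lambda'+E_w,\qquad\|E_w\|_F\le2\sqrt2\,\varphi\|\Lambda'\| .$$
For $w\ne w'$, the norm $\|v_wv_w^T-v_{w'}v_{w'}^T\|_F$ lies between $\sin\varphi$ and $2\sin\varphi$. All pairwise distances between the blocks are therefore of order $|b|\varphi$. By (A.1), all divergences are $O(\eta^2m_iL)$. For small $\eta$, Fano's inequality with the uniform prior gives Bayes risk
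$$\gtrsim b^2\varphi^2\gtrsim\min(t_i,kL)/n .$$
Summing over $T$ completes the proof. ∎

### Proof of Lemma 3.2

Take $\Gamma=(p^{-20}\mathbb Z\cap[0,2])^m$. We use the Jacobian method for inverse eigenvalue problems [see Monfared and Shader (2013)]. The free entries are chosen by leverage sampling, as in Spielman and Srivastava (2011).

*Separating the singular values.* Insert $\operatorname{diag}(\sqrt{y_j})$ in the first $m$ rows of $A$, where the $y_j$ are independent and uniform on $[p^{-4},2p^{-4}]$. The resulting matrix $A_1$ has Gram matrix $A^TA+\operatorname{diag}(y)$, with eigenvalues in $[p^{-4},2]$.

We use Minami's estimate [Minami (1996); Combes, Germinet and Klein (2009)]. Add independent diagonal entries, with densities at most $\varrho$, to a fixed symmetric $m\times m$ matrix. Then a given interval of length $\ell$ contains two or more eigenvalues with probability at most $(\pi\varrho m\ell)^2$.

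Cover $[0,2]$ by $O(1/\ell)$ half-overlapping intervals of length $\ell=p^{-11}$. With $\varrho=p^4$, the probabilities sum to $O(1/p)$. So we can fix $y$ such that the singular values $s_1>\dots>s_m$ of $A_1$ are at least $p^{-12}$ from each other and from zero.

*Choosing the free entries.* Let $u_j,v_j$ be the singular vectors of $A_1$, and put $z_{ab}=(u_j(a)v_j(b))_{j\le m}$. Orthonormality gives
$$\sum_{a,b}z_{ab}z_{ab}^T=I_m,\qquad\sum_a\|z_{ab}\|^2\le1,\qquad\sum_b\|z_{ab}\|^2\le1 .$$
Keep each position $(a,b)$ independently with probability $\pi_{ab}=\min\{1,16L\|z_{ab}\|^2\}$. Each of the following holds with probability $1-o(1)$.

- Every row and column has at most $96L$ kept positions, by the scalar Chernoff bound.
- Every kept position has $\pi_{ab}\ge p^{-3}$, by a union bound.
- We have $\sum_{\rm kept}z_{ab}z_{ab}^T/\pi_{ab}\succeq I/2$.

The last item uses the matrix Chernoff bound [Tropp (2012)]. A sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$, with expectation $I$, is at least $I/2$ except with probability $me^{-1/(8R)}$. Here $R=1/(16L)$, after splitting the deterministic terms into small pieces.

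Fix positions with all three properties. Then $\sum_{\rm kept}z_{ab}z_{ab}^T\succeq p^{-3}I/2$. So there is a linear map $t\mapsto X(t)$, from $\mathbb R^m$ to the matrices supported on these positions, with
$$u_j^TX(t)v_j=t_j,\qquad\|X(t)\|_F\le2p^2\|t\|_\infty .$$

*Reaching the grid.* Let $\Phi(t)$ be the ordered singular values of $A_1+X(t)$. If a simple eigenvalue of a symmetric matrix has gap $g$, a perturbation of norm $\epsilon\le g/4$ changes it by the first-order term, up to an error $2\epsilon^2/g$. Apply this to the symmetric dilation of $A_1$. For $\|t\|_\infty\le2p^{-20}$ we obtain
$$\|\Phi(t)-s-t\|_\infty\le2(4p^{-18})^2p^{12}\le p^{-20}.$$
Choose $s^*\in\Gamma$ with $\|s^*-s\|_\infty\le p^{-20}$. The continuous map $t\mapsto t+s^*-\Phi(t)$ sends the cube $\|t\|_\infty\le2p^{-20}$ into itself. By Brouwer's theorem, $\Phi(t)=s^*$ for some $t$ in the cube. Then $E=A_1-A+X(t)$ has the stated properties. ∎

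### Proof of Theorem 3.3

We first prove the following statement, for a small constant $c_1$.

**Claim.** *Let $d$ be an integer with $L\le d\le c_1k$ and $kd\le n$. There is a spectrum $\sigma$ with $R_{op}(\sigma)\gtrsim kd/n$ that satisfies $\sum_i(\sigma_i-\bar\sigma)^2\le(d/L)^2\delta^2$ and has at most $2d^2/L$ eigenvalues different from $1$.*

The construction hides many weak rows on a common set of columns, so that their errors add in one direction. The comparison of one row at a time with a mixture follows Cai and Zhou (2012).

*Step 1: the prior.* Let $\eta\le1/4$ be a small constant with $\eta<1-1/\kappa$. Put
$$\theta=\eta/\sqrt n,\quad g=\lfloor d/L\rfloor,\quad m=dg,\quad M=\lfloor kg/12\rfloor,\quad h=\lfloor p^{1-\alpha}/2\rfloor .$$
Let $J$ be the first $m$ coordinates, divided into $d$ groups of size $g$. Reserve the next $m$ coordinates. Among the rest, fix $M$ disjoint pools of size $h$. This is possible because $m,M\le kg\le n/L$.

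For each pool $\ell$, independently choose a uniform index $i_\ell$ in the pool and a vector $a_\ell\in\mathbb R^J$. The vector has one entry $\theta$ in each group, at independent uniform positions, and is zero elsewhere. Let $A$ be the $(p-m)\times m$ matrix with rows $a_\ell^T$ at the indices $i_\ell$ and zeros elsewhere. Set
$$\Theta(A)=\begin{pmatrix}I&A^T\\A&I\end{pmatrix}.$$

Let $\mathcal E$ be the event that every column of $A$ has at most $k/2$ nonzero entries. Let $\mathcal E_\ell\supset\mathcal E$ be the same event with pool $\ell$ omitted. The column counts are binomial with mean at most $k/12$, so
$$\mathbb P(\mathcal E^c)\le k^22^{-k/2}=o(1).$$
On $\mathcal E_\ell$ we have $\|A\|\le\theta\sqrt{kd}\le\eta$, whatever is chosen in pool $\ell$. Generate the sample $\mathbf X$ with parameter $\Theta(A)$ if $\|A\|\le\eta$, and with parameter $I$ otherwise.

*Step 2: the information in one pool.* Fix the choices outside pool $\ell$ so that $\mathcal E_\ell$ holds. Let $A_0$ be $A$ with that pool set to zero, and let $P_0$ be the sample law under $\Theta_0=\Theta(A_0)$. Let $P_{i,a}$ be the law after inserting the row $a$ at index $i$. Let $P_i$ be its average over $a$.

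The $J\times J$ block of $\Theta_0^{-1}$ is $B=\sum_{j\ge0}(A_0^TA_0)^j$. The matrix $A_0^TA_0$ is entrywise nonnegative, with row sums at most $kd\theta^2\le\eta^2$. So $B$ is symmetric and entrywise nonnegative, with row sums at most $2$. For two rows $a,a'$, the numbers
$$b=a^TBa',\qquad q=a^TBa,\qquad q'=a'^TBa'$$
all lie in $[0,2d\theta^2]$.

Write $H_a=e_ia^T+ae_i^T$. In the covariance problem, Gaussian integration gives
$$\int\frac{dP_{i,a}\,dP_{i,a'}}{dP_0}=\det(I-\Theta_0^{-1}H_a\Theta_0^{-1}H_{a'})^{-n/2}=(1-b)^{-n}.$$
In the inverse problem, use $\det(\Theta_0+H_a)=(1-q)\det\Theta_0$. The integral then equals
$$\Big\{\frac{(1-q)(1-q')}{1-q-q'-2b}\Big\}^{n/2}\le\exp(2nb+nqq').$$
Since $nqq'\le4\eta^4d^2/n\le1$, the integral is at most $e^{1+2nb}$ in both problems.

Now let $a'$ be random, with $a$ fixed. Then $2nb$ is a sum of $d$ independent variables, one for each group, with values in $[0,4\eta^2]\subset[0,1]$. Its mean is
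$$2n\theta\,\mathbf 1^TBa/g\le4\eta^2d/g\le8\eta^2L .$$
Using $e^x\le1+2x$ on $[0,1]$, we get $\mathbb Ee^{2nb}\le e^{16\eta^2L}$. Hence
$$\mathrm{KL}(P_i\,\|\,P_0)\le\log\int\frac{(dP_i)^2}{dP_0}\le1+16\eta^2L .\tag{A.5}$$

Write $\mathbf i=(i_1,\dots,i_M)$ and let $\mathrm I$ denote mutual information. Given the other pools, the information about $i_\ell$ is bounded by (A.5) on $\mathcal E_\ell$, and by $\log h$ otherwise. The pools are independent, so the chain rule gives
$$\mathrm I(\mathbf i;\mathbf X)\le\sum_\ell\mathrm I\big(i_\ell;\mathbf X\mid(i_j,a_j)_{j\ne\ell}\big)\le\{16\eta^2+o(1)\}ML .\tag{A.6}$$

*Step 3: revealing the spectrum.* For each $A$ in $\mathcal E$, fix a matrix $A'=A+E$ given by Lemma 3.2. For small $c_1$, the rows of $\Theta(A')$ have at most $k/2+100L+1\le k$ nonzero entries. Its eigenvalues are $1\pm s_j(A')$ for $j\le m$, together with $p-2m$ ones. So $\Theta(A')\in\mathcal U$, and at most $2m\le2d^2/L$ of its eigenvalues differ from $1$. Also
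$$\sum_i(\sigma_i-\bar\sigma)^2=2\|A'\|_F^2\le4Md\theta^2+4p^{-2}\le(d/L)^2\delta^2 .$$

Let $W$ be this spectrum on $\mathcal E$, and a dummy symbol otherwise. It takes at most $1+p^{21m}$ values, and $m\le13c_1M$. By (A.6), for small $\eta$ and $c_1$,
$$\mathrm I(\mathbf i;\mathbf X,W)\le\mathrm I(\mathbf i;\mathbf X)+22mL\le\tfrac14M\log h .$$
The conditional entropies of the $i_\ell$ given $(\mathbf X,W)$ therefore sum to at least $\frac34M\log h$. By Fano's inequality, any guesses $\hat i_\ell(\mathbf X,W)$ satisfy
$$\frac1M\sum_\ell\mathbb P(\hat i_\ell\ne i_\ell)\ge\frac34-o(1).$$

From now on, generate the data on $\mathcal E$ with parameter $\Theta(A')$ instead of $\Theta(A)$. By (A.1) and Pinsker's inequality, this changes probabilities by $O(\sqrt n/p)=o(1)$. Hence
$$\sum_\ell\mathbb P(\hat i_\ell\ne i_\ell,\ \mathcal E)\ge M/2 .\tag{A.7}$$

*Step 4: the estimation error.* Choose an arbitrary estimator $\hat\Theta_w$ for each value $w$ of $W$. Let $x=\mathbf 1_J/\sqrt m$. On pool $\ell$, the vector $\Theta(A)x$ equals $\mu e_{i_\ell}$, where $\mu=d\theta/\sqrt m$. Let $\hat i_\ell$ index a largest coordinate of $\hat\Theta_Wx$ in that pool. Each wrong guess contributes at least $\mu^2/2$ to $\|\{\hat\Theta_W-\Theta(A)\}x\|^2$. By (A.7),
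$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat\Theta_W-\Theta(A)\|^2\big]\ge\frac{M\mu^2}4=\frac{Md\theta^2}{4g}\gtrsim\frac{kd}n .$$
Since $\|\Theta(A')-\Theta(A)\|\le1/p$, the same order of bound holds with $\Theta(A')$ as the target. On $\mathcal E$ this target lies in $\mathcal U(W)$. Taking each $\hat\Theta_w$ nearly minimax over $\mathcal U(w)$ shows that $R_{op}(w)\gtrsim kd/n$ for some spectrum $w$. This proves the Claim.

*Step 5: choosing $d$.* Put $d_*=L\sqrt r$ for part (a) and $d_*=\sqrt{rL/2}$ for part (b). In both cases $d_*\le k$. Let $d=\lfloor c_1\min(d_*,n/k)\rfloor$. If $d\ge L$, then $kd/n\ge\delta^2$, and the Claim gives the stated lower bounds.

If $d<L$, the stated bounds are $O(\delta^2)$. Take $\sigma=(1+\eta\delta,1,\dots,1)$, which meets the constraints in both parts. It has $\rho(\sigma)\gtrsim1$, so Theorem 3.2 gives $R_F(\sigma)\gtrsim\delta^2$. Projecting an estimator onto $\mathcal U(\sigma)$ in operator norm at most doubles its error. Any two members of $\mathcal U(\sigma)$ differ by a matrix of rank at most two. Hence $R_{op}(\sigma)\ge R_F(\sigma)/8\gtrsim\delta^2$.

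The matching upper bound in (a) follows from Theorem 3.1 and $\|\hat\Theta-\Theta\|\le\kappa$. ∎

### Proof of Theorem 4.1

Let $K$ be a set of $k$ coordinates. Put $\eta=\min(1,\kappa-1)$, $\theta=\eta/\sqrt n$ and $\Sigma=I+\theta\mathbf 1_K\mathbf 1_K^T$. Since $k\le\sqrt n$, we have $\Sigma\in\mathcal U$.

Write $\zeta_{ij}=\sqrt n|S_{ij}|$ and fix $i_0\notin K$. With probability at least $1/2$, the following three statements hold together.

1. All $S_{ii}$ lie in $[1/2,2]$. This has probability $1-o(1)$, by (A.2).
2. The average of $\zeta_{ij}^2$ over distinct $i,j\in K$ is at most $25$. This has probability at least $3/4$, because $\mathbb E\zeta_{ij}^2\le6$.
3. At least $cp$ indices $j\notin K\cup\{i_0\}$ have $\zeta_{i_0j}\ge1+200/\eta$. This has probability $1-o(1)$, because, given the observations of coordinate $i_0$, these $S_{i_0j}$ are independent $N(0,S_{i_0i_0}/n)$ variables.

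On this event, take any $\lambda,\gamma\ge0$ and put $t=1/(1+\gamma)$. By statement 1, all thresholds in (4.1) lie in $[\lambda/4,\lambda]$. Since $(\zeta-a)_+\le\min(\zeta,\zeta^2/a)$, statement 2 shows that the average of $|\hat\Sigma_{ij}|$ over distinct $i,j\in K$ is at most
$$\frac t{\sqrt n}\min\Big\{5,\frac{100}{\lambda\sqrt n}\Big\}.$$

Suppose that this quantity is at most $\theta/2$. Testing on $\mathbf 1_K/\sqrt k$ shows that the off-diagonal part of $\hat\Sigma-\Sigma$ has norm at least $(k-1)\theta/2$. Removing the diagonal at most doubles the operator norm, so $\|\hat\Sigma-\Sigma\|\ge(k-1)\theta/4$.

Otherwise $t>\eta/10$ and $\lambda\sqrt n<200/\eta$. By statement 3, row $i_0$ of $\hat\Sigma-\Sigma$ then has at least $cp$ entries of magnitude at least $t/\sqrt n$. Hence $\|\hat\Sigma-\Sigma\|\gtrsim\sqrt{p/n}\ge k/\sqrt n$. ∎
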